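# Buying Your Knapsack at a Flat Rate: A Short Proof of the FPTAS for Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of choosing among $n$ items so as to maximize their profit minus a convex, non-decreasing cost of their total weight. Antoniadis, Huang, Ott and Verschae gave an FPTAS for it with running time $\mathcal O(n^3/\epsilon^2)$, using a dynamic program designed for the purpose. We show that the textbook knapsack scheme suffices. We subtract one explicit rate per unit of weight from the profits, run that scheme unchanged on a subset of the items, and add at most one further item. The analysis consists of two one-line exchange arguments and one chain of inequalities. With a constant-time cost oracle, the running time is $\mathcal O(n^3/\epsilon)$.

## 1 Introduction

In the classical knapsack problem, capacity is free up to a limit and unavailable beyond it. Antoniadis, Huang, Ott and Verschae [1] study a version in which capacity has a price. There is a set $U$ of $n$ items with positive weights $w_j$ and positive profits $p_j$, and an oracle for a non-decreasing cost function $c$ with $c(0)=0$. The task is to find a set $A\subseteq U$ whose *net value*
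$$\pi(A)=\sum_{j\in A}p_j-c\Big(\sum_{j\in A}w_j\Big)$$
is as large as possible. The main theorem of [1] (Theorem 2 there) states that for convex $c$, a $(1-\epsilon)$-approximation can be found in time $\mathcal O(n^3/\epsilon^2)$.

**Our Results.** Let $c$ be convex. As in [1], oracle calls and arithmetic operations take constant time.

- In Section 3 we prove the main theorem of [1], with running time $\mathcal O(n^3/\epsilon)$, by a reduction to a single run of the textbook knapsack scheme.

The same idea has two by-products, neither of which is needed for that proof.

- In Section 4 we recover the other result of [1] on convex costs, a 2-approximation in time $\mathcal O(n\log n)$.
- In Section 5 we obtain a PTAS when the weights are integers and the chosen set must be independent in a matroid. The conclusion of [1] asks whether the factor 4 known for this case can be improved.

**Related Work.** The simplest earlier proof that we know is due to Neumann, Polyakovskiy, Skutella, Stougie and Wu [7]. They give a short analysis of an $\mathcal O(n^3/\epsilon)$ scheme for *packing while traveling*, and note that it applies to every increasing convex travel time. A route with two cities then yields the present problem, so our running time is not new. Like [1], they keep the lightest partial solution for each rounded net value. Schemes of this kind were known earlier for minimizing half-products [2, 4], which includes the case of a quadratic cost.

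Two of our ingredients have precursors in the work of Barman, Umboh, Chawla and Malec [3]. They use the shifted profits $p_j-\lambda w_j$ to bound the net value from below. They also set aside a class of items of which an optimum contains at most one, though their class differs from ours. They tie the rate $\lambda$ to the *marginal* cost and obtain constant factors. We tie it to the *average* cost, which makes the lower bound exact at the optimum. The rounding of profits goes back to Ibarra and Kim [6], and we use its textbook form [8, Chapter 8].

**Challenges and Techniques.** Rounding the profits loses an $\epsilon$ fraction of the largest profit. As observed in [1], this can far exceed the optimal net value, because profit and cost may nearly cancel. For this reason, both [1] and [7] run a dynamic program on the net values themselves and round after every item. That approach needs three things:

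- a dominance argument for partial solutions;
- an upper bound on the optimum, to limit the size of the table (in [1] this takes the entire 2-approximation);
- control of the rounding error as it passes through the $n$ stages.

Our proof needs none of them, because it removes the cancellation before rounding. If $\lambda\ge c(w_j)/w_j$, then $p_j-\lambda w_j$ is at most the net value of item $j$ alone, so it is safe to round. If $\lambda$ is also at most the average cost of an optimal solution, then the subtraction does no harm. One explicit rate meets both conditions for all items of the optimum except possibly one, and that item is found by enumeration. The cost function never enters the dynamic program.

## 2 Preliminaries and Notations

We write $P_A$ and $W_A$ for the total profit and weight of a set $A$, and $d_j:=p_j/w_j$ for the density of item $j$. The value of $A$ *at the flat rate* $\lambda$ is
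$$\pi_\lambda(A):=P_A-\lambda W_A .$$
Unlike $\pi$, this function is additive over items.

Throughout, $c$ is convex and $0<\epsilon<1$. We allow $c$ to take the value $\infty$, and delete all items with $c(w_j)=\infty$. Recall that for convex $c$ with $c(0)=0$, both the average cost $c(W)/W$ and the increment $c(W+w)-c(W)$, for fixed $w\ge0$, are non-decreasing in $W$.

Let $\mathrm{OPT}\ge 0$ be the optimal net value, and fix an optimal set $S$ of maximum weight. All our algorithms have $\emptyset$ among their candidates, so we may assume $S\neq\emptyset$. Let
$$\mu:=c(W_S)/W_S$$
be the average cost of $S$. Since $c(W)\le\mu W$ for $0\le W\le W_S$, we have the following.

**Proposition 1.** *We have $\pi_\mu(S)=\mathrm{OPT}$, and $\pi(A)\ge\pi_\mu(A)$ whenever $W_A\le W_S$.*

We also use the guarantee of the textbook knapsack scheme. It does not involve $c$, and its standard proof is recalled in Appendix A.

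**Proposition 2 ([6, 8]).** *Consider at most $n$ items with positive weights $w_j$ and real profits $q_j$, and let $q_{\max}$ be the largest of $0$ and the $q_j$. In time $\mathcal O(n^3/\epsilon)$ one can compute a list of $\mathcal O(n^2/\epsilon)$ subsets such that, for every subset $X$, some listed set $T$ satisfies*
$$W_T\le W_X\qquad\text{and}\qquad\sum_{j\in T}q_j\ \ge\ \sum_{j\in X}q_j-\epsilon\, q_{\max}.$$

## 3 FPTAS for Convex Costs

The algorithm sets its rate by looking at the items for which a second copy would still pay for itself.

**Definition 1.** *An item $j$ is* small *if $c(2w_j)-c(w_j)\le p_j$, and* large *otherwise.*

> **Algorithm:**
>
> 1. Let $\lambda$ be the maximum of $c(w_j)/w_j$ over the small items, or $0$ if there are none.
> 2. Compute the list of Proposition 2 for the small items, with profits $q_j:=p_j-\lambda w_j$.
> 3. Among all sets consisting of a listed set and at most one large item, return one of maximum net value.

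**Fig. 1.** The FPTAS for convex costs.

**Theorem 1.** *For convex $c$, the algorithm in Figure 1 returns a set of net value at least $(1-\epsilon)\mathrm{OPT}$ in time $\mathcal O(n^3/\epsilon)$.*

The proof uses one lemma, which compares the weights of single items with $W_S$.

**Lemma 1.** *(a) Every small item $j$ has $w_j\le W_S$. (b) Every large item $j\in S$ has $w_j>W_S/2$. In particular, $S$ contains at most one large item.*

*Proof.* (a) Otherwise $j\notin S$, and adding $j$ to $S$ costs
$$c(W_S+w_j)-c(W_S)\le c(2w_j)-c(w_j)\le p_j.$$
This gives a heavier optimal set, contrary to the choice of $S$.

(b) Otherwise $W_S-w_j\ge w_j$, and removing $j$ from $S$ saves
$$c(W_S)-c(W_S-w_j)\ge c(2w_j)-c(w_j)>p_j,$$
contrary to optimality. □

*Proof (Theorem 1).* By the choice of $\lambda$, every small item has $q_j\le p_j-c(w_j)\le\mathrm{OPT}$. Apply Proposition 2 to the set $X$ of small items in $S$, and let $A:=T\cup(S\setminus X)$. By Lemma 1(b), the set $A$ is examined in Step 3. It satisfies
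$$W_A\le W_S\qquad\text{and}\qquad \pi_\lambda(A)\ge\pi_\lambda(S)-\epsilon\,\mathrm{OPT}.$$
Since the average cost is non-decreasing, Lemma 1(a) gives $\lambda\le\mu$. Hence, by Proposition 1,
$$\begin{aligned}
\pi(A)\ \ge\ \pi_\mu(A)&=\pi_\lambda(A)-(\mu-\lambda)W_A\\
&\ge\pi_\lambda(S)-\epsilon\,\mathrm{OPT}-(\mu-\lambda)W_S\ =\ (1-\epsilon)\,\mathrm{OPT}.
\end{aligned}$$
Step 2 takes time $\mathcal O(n^3/\epsilon)$. Step 3 evaluates $\mathcal O(n^3/\epsilon)$ candidates, each in constant time from the stored totals $P_T$ and $W_T$. □

This completes the proof of the main theorem of [1].

## 4 2-Approximation for Convex Costs

Subtracting a flat rate does not change the order of the densities. The classical greedy analysis can therefore be applied to $\pi_\mu$, even though the algorithm does not know $\mu$.

**Theorem 2.** *Let $c$ be convex, and sort the small items by non-increasing density. The best set among the prefixes of this order and the singletons of $U$ has net value at least $\mathrm{OPT}/2$. It can be found in time $\mathcal O(n\log n)$.*

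*Proof.* After sorting, all candidates can be evaluated in linear time. For the guarantee, assume that $\mathrm{OPT}>0$ and that every singleton has net value below $\mathrm{OPT}/2$. By Proposition 1 and Lemma 1(a), we have $\pi_\mu(\{j\})<\mathrm{OPT}/2$ whenever $j$ is small or lies in $S$. By Lemma 1(b), the set $X$ of small items in $S$ therefore has $\pi_\mu(X)>\mathrm{OPT}/2$.

The small items of density above $\mu$ form a prefix, which maximizes $\pi_\mu$ over all sets of small items. So there is a shortest prefix $G$ with $\pi_\mu(G)\ge \mathrm{OPT}/2$. Write $G=F\cup\{b\}$, where $b$ is its last item, and put $d:=d_b$. Then $d>\mu$ and $\pi_\mu(G)<\mathrm{OPT}$. If $W_G\le W_S$, Proposition 1 finishes the proof, so suppose $W_G>W_S$.

Consider the increasing function $f(W):=\pi_d(F)+(d-\mu)W$. Since $F$ maximizes $\pi_d$ over all sets of small items,
$$f(W_F)=\pi_\mu(F),\qquad f(W_G)=\pi_\mu(G),\qquad f(W_X)\ge\pi_\mu(X).$$
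As $\pi_\mu(F)<\mathrm{OPT}/2<\pi_\mu(X)$, we get $W_F<W_X$. Also $\pi_\mu(X)\le f(W_G)<\mathrm{OPT}$, so $X\ne S$, and Lemma 1(b) gives $W_X<W_S/2$. Therefore
$$w_b=W_G-W_F>W_S-W_X>W_X>W_F.$$
Thus $W_G$ lies in $[w_b,2w_b]$. The chord of $c$ over this interval has slope at most $d$, because $b$ is small. Using Lemma 1(a), we get $c(W_G)\le c(w_b)+dW_F\le\mu w_b+dW_F$. Hence
$$\pi(G)\ge f(w_b)\ge f(W_X)>\mathrm{OPT}/2. \qquad\square$$

## 5 Side Constraints

Now let the weights be integers, and require the chosen set to lie in a nonempty family $\mathcal I$ that is closed under taking subsets. The *budgeted problem* for $\mathcal I$ asks, given non-negative profits and a capacity $B$, for a most profitable set in $\mathcal I$ of weight at most $B$.

**Theorem 3.** *For convex $c$ and integer weights, a set in $\mathcal I$ of net value at least $\alpha(1-\epsilon)\max_{A\in\mathcal I}\pi(A)$ can be found with $\mathcal O(n^2/\epsilon)$ calls to an algorithm that attains an $\alpha$ fraction of the optimum of the budgeted problem, and polynomially many further operations.*

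*Proof.* Let $S$, $\mathrm{OPT}$ and $\mu$ now refer to the optimum over $\mathcal I$. Proposition 1 still holds. Let $h$ be a heaviest item of $S$. Then $c(w_h)/w_h\le\mu$. Also $\mu\le d_h$, since otherwise $\pi(S\setminus\{h\})\ge\pi_\mu(S\setminus\{h\})>\mathrm{OPT}$.

The interval $[c(w_h)/w_h,\ d_h]$ has length $\pi(\{h\})/w_h\le n\,\mathrm{OPT}/W_S$. If we cut it into $\lceil n/\epsilon\rceil$ equal parts, then one of the endpoints $\lambda$ satisfies
$$\mu\le\lambda\le\mu+\epsilon\,\mathrm{OPT}/W_S.$$

We try every item $h$ and every such endpoint $\lambda$. By binary search we find the largest integer $B\in[0,W_U]$ with $c(B)\le\lambda B$. We call the given algorithm with capacity $B$ and profits $\max\{p_j-\lambda w_j,0\}$, and drop from its answer the items with $p_j<\lambda w_j$. We return the best of the resulting sets and $\emptyset$.

For the right choice of $\lambda$ we have $W_S\le B$ and $\pi_\lambda(S)\ge(1-\epsilon)\mathrm{OPT}$. The resulting set $A$ has $W_A\le B$, so $c(W_A)\le\lambda W_A$. Hence $\pi(A)\ge\pi_\lambda(A)\ge\alpha(1-\epsilon)\mathrm{OPT}$. □

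The budgeted problem has a PTAS when $\mathcal I$ consists of the independent sets of a matroid given by an independence oracle [5, Section 3]. Theorem 3 thus yields a PTAS for convex costs under a matroid constraint, provided the profits and the values of $c$ are rationals of polynomial length.

## 6 Conclusion

For convex costs, the cancellation between profit and cost can be removed by subtracting a linear function, after which the standard knapsack scheme applies. It would be interesting to know whether a suitable choice of rate also transfers the running times of the fastest knapsack approximation schemes to this problem.

## A The Textbook Knapsack Scheme

*Proof (Proposition 2).* Delete the items with $q_j\le0$, since removing them from $X$ neither raises its weight nor lowers its profit. If no item remains, list only $\emptyset$.

Otherwise let $K:=\epsilon q_{\max}/n$ and $r_j:=\lfloor q_j/K\rfloor\le n/\epsilon$. For each integer $v\in[0,n^2/\epsilon]$, list a lightest set with $\sum r_j=v$, if one exists. Among the first $k$ items, such a set is the lighter of the entry for $(k-1,v)$ and the entry for $(k-1,v-r_k)$ with item $k$ added. The table has $\mathcal O(n^3/\epsilon)$ entries. Each takes constant time when sets are stored as back-pointers, and additive totals such as $W_T$ and $P_T$ are carried along.

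Given $X$, let $T$ be the listed set for $v=\sum_{j\in X}r_j$. Then $W_T\le W_X$ and
$$\sum_{j\in T}q_j\ \ge\ Kv\ \ge\ \sum_{j\in X}q_j-nK\ =\ \sum_{j\in X}q_j-\epsilon\,q_{\max}. \qquad\square$$
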